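# Statistical Limits and Optimal Estimators for Tail Task Risk Minimization in Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail task risk minimization trains a few-shot learner to adapt well on the worst $1-\alpha$ fraction of tasks. The risk of a task is never observed, and a single support–query split can make an easy task look hard. This work determines how much data per task the principle requires. For $K$-shot learners with bounded losses and sufficiently many tasks,
$$\Theta\!\left(\frac{\sqrt{K+1}}{\varepsilon}\,\log\frac{1}{1-\alpha}\right)$$
query examples per task are necessary and sufficient for excess tail task risk $\varepsilon$. This can be far fewer examples than a second independent adaptation would use. When the query set is at least as large as the support set, we obtain the full minimax rate in all parameters, up to universal constants. The optimal estimator follows a random walk over overlapping splits of each task and removes the sampling noise from the resulting losses. Strategies that split each task once have constant worst-case error, whichever quantile estimator they use.

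## 1 Introduction

Meta learning uses many related tasks to produce a learner that adapts from a few examples [3, 4]. In risk-sensitive applications, good average adaptation is not enough. The learner should also work on difficult tasks, and after a shift that makes those tasks more common.

Wang et al. [2] address this need by minimizing the conditional value-at-risk ($\mathrm{CVaR}_\alpha$) over tasks. Their two-stage strategy estimates a quantile of the query losses and then trains on the tasks above it. Lv et al. [1] study this strategy as a Stackelberg game, give a generalization bound, and estimate the quantile with a kernel density estimator (KDE).

**Existing limitations.** These analyses treat the observed query loss as the risk of the task. That loss also depends on which support and query examples were drawn. The noise averages out under expected risk minimization, but it persists under tail risk minimization, which selects unlucky samples along with hard tasks. Moreover, the bound in [1, Theorem 4.3] contains a term $\alpha\mathcal L_{\max}/(1-\alpha)$ that does not decrease with more data. Three questions remain: (i) whether few-shot data determine the tail task risk, (ii) how many tasks and examples are needed, and (iii) which estimator is best.

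**Primary contributions.** Suppose there are $N$ training tasks, each with $K$ support and $m$ query examples, and at most $2^d$ candidate learners. Write $L=\log\frac{e}{1-\alpha}$.

1. With unlimited tasks, the minimax excess tail task risk has order $\min\{1,\,L\sqrt{K+1}/m\}$. This holds for every $K$, $m$ and $\alpha\ge 1/2$.
2. For $m\ge K$ and $N\ge d/(1-\alpha)$, the minimax excess tail task risk has order
$$\min\left\{1,\ \sqrt{\frac{d}{(1-\alpha)N}}+L\sqrt{\frac{K+1}{m\log(eN/d)}}+\frac{L\sqrt{K+1}}{m}\right\}.$$
3. An explicit estimator based on overlapping splits attains these rates. Estimators based on one split, or on disjoint splits, cannot.

One case is not fully resolved. For $m\ll K$ and finite $N$, our upper and lower bounds on the middle term differ by a factor $\sqrt{(K+m)/m}$.

## 2 Literature Review

### 2.1 Meta Learning

The statistical study of meta learning goes back to Baxter [4]. Aliakbarpour et al. [5] and Alon et al. [6] ask how few examples per task suffice, and Bai et al. [7] study the role of the support–query split. These works concern the average over tasks. For a given $K$-shot learner, one query example per task already gives an unbiased estimate of that average.

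### 2.2 Robustness & Generalization

Collins et al. [8] optimize the worst task, while [1, 2] optimize the tail. Later work predicts task difficulty in order to guide task sampling [9]. For directly observed losses, empirical CVaR is well understood [10, 11], and its minimax rate for finite classes is $\sqrt{d/((1-\alpha)N)}$; see [12]. The first term of our rate is therefore known. Bias caused by noisy inner estimates is familiar from nested simulation [13].

The closest statistical results concern populations of coins. Tian et al. [14] and Vinayak et al. [15] estimate the distribution of the biases of $N$ coins from $m$ tosses each. They obtain Wasserstein rates $1/m$ and $1/\sqrt{m\log N}$ in the respective regimes, using polynomial approximation and moment matching as in [16]. Their setting corresponds to $K=0$ and constant $\alpha$. With adaptation, the task risk is a polynomial of degree $K+1$ in an unknown distribution on an arbitrary space. Reducing this problem to coins loses at least a factor of order $\sqrt K$ in the query size (Proposition 1).

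### 2.3 Polynomial Techniques

The square root in our result is related to the quadratic speedup of quantum walks [17]. Le Gall and Ng [18] use such walks for approximate counting. Through the polynomial method [19], their result suggests approximating polynomials of degree $\tilde O(K+\sqrt K/\varepsilon)$. Our problem also requires coefficient exactly one on $K$, no logarithmic loss, and control of the estimator's variance. We give a direct classical construction.

The upper bound draws on Chebyshev acceleration [20], robust polynomials [21], degree–weight trade-offs [22], the Poisson product estimator [23] and band-limited deconvolution kernels [24]. The lower bound draws on divided-difference witnesses [25], bounded indistinguishability [26] and additive secret sharing [27]. The needed forms of these tools are proved in Appendix C.

## 3 Preliminaries

**General notations.** A task $\tau$ is a probability distribution on an example space $\mathcal Z$, and $p$ is a distribution over tasks. A $K$-shot learner with parameter $\theta\in\Theta$ adapts on $K\ge0$ examples and is scored on one more. We call these $k:=K+1$ examples an *episode*, and denote the episode loss by $\ell_\theta:\mathcal Z^k\to[0,1]$. The *task risk* is
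$$r_\theta(\tau):=\mathbb E_{S\sim\tau^{k}}\,\ell_\theta(S).$$

Meta-training draws $N$ independent tasks from $p$, and $n:=K+m$ independent examples from each. We call $m\ge1$ the query size. An algorithm sees the examples, grouped by task, and may split each group in any way. Throughout,
$$\beta:=1-\alpha,\qquad L:=\log(e/\beta),\qquad \Lambda:=\log(eN/d).$$
The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Assumption 1.**

1. *The losses are measurable and take values in $[0,1]$.*
2. *$|\Theta|\le 2^d$ for an integer $d\ge1$.*
3. *$\alpha\in[1/2,1)$ and $N\ge d/\beta$. In particular, $\Lambda\ge L$.*

No stability or smoothness of the adaptation rule is assumed, and the task risk need not have a density.

### 3.1 Risk Minimization Principles

**Expected tail risk minimization.** Following [10], let
$$\mathrm{CVaR}_\alpha(X)=\min_{\xi\in\mathbb R}\left\{\xi+\beta^{-1}\mathbb E(X-\xi)_+\right\}.\tag{1}$$
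The *tail task risk* is
$$\rho(\theta):=\mathrm{CVaR}_\alpha\big(r_\theta(\tau)\big)=\max_{p'\le p/\beta}\ \mathbb E_{\tau\sim p'}\,r_\theta(\tau).$$
It is the worst expected test loss when the task distribution may be reweighted by at most $1/\beta$ and fresh examples are then drawn. The CVaR of the observed query loss is an upper bound on $\rho(\theta)$, since it also lets the adversary reweight the sampled examples.

**Definition 1 (Minimax Excess Tail Task Risk).**
$$\mathcal E:=\sup_{(\mathcal Z,\Theta,\ell)}\ \inf_{\hat\theta}\ \sup_p\ \Big(\mathbb E\,\rho(\hat\theta)-\min_{\theta\in\Theta}\rho(\theta)\Big).$$
The first supremum is over classes satisfying Assumption 1. The infimum is over possibly randomized algorithms with output in $\Theta$.

### 3.2 Examples & Two-stage Strategies

**Example 1 (DR-MAML [2] and DR-MAML+ [1]).** *Here $\ell_\theta$ is the loss on the last example after a gradient step from $\theta$ on the first $K$. Each sampled task is split once, and its $m$ query losses are averaged. The tail is selected with an empirical or KDE quantile of these averages.*

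A natural refinement is to cut each task into $\lfloor n/k\rfloor$ disjoint episodes. Both designs have an error floor.

**Proposition 1 (Single and Disjoint Splits).** *Let $K\ge1$, and let $N$ be arbitrary. In each case below, there is a class of two learners on which every algorithm of the stated kind has the stated worst-case excess tail task risk.*

1. *If it uses each task only through the query losses after adaptation on one fixed support set, the excess is at least $\alpha/2$, for every $m$.*
2. *If it uses each task only through the losses on $b$ fixed disjoint episodes, the excess is at least $c\min\{1,L/b\}$.*

Disjoint episodes thus need order $KL/\varepsilon$ examples per task. With a balanced split $m=K$, their worst-case error is constant.

## 4 Theoretical Investigations

This section first shows what overlapping splits reveal about a task. It then gives the generalization bound, the lower bound, and the resulting estimator.

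### 4.1 Re-splitting a Task as a Markov Chain

When $m\le K$, two independent episodes do not fit into one task, and the risk of an individual task cannot in general be estimated accurately. However, $\rho(\theta)$ depends only on the distribution of the risk across tasks. ***Can that distribution be recovered when the individual risks cannot?***

It suffices to estimate $e^{\mathrm i\omega r_\theta(\tau)}$ with small bias, because averaging over tasks reduces the variance.

**Theorem 4.1 (Fourier Estimates from One Task).** *Let $1\le u\le m$, and suppose that $\Omega:=\frac1{160}\sqrt{mu/k}\ge1$. For every loss $\ell:\mathcal Z^k\to[0,1]$ and every $\omega\in[1,\Omega]$, there is a randomized statistic $\Psi_\omega$ of $n$ examples such that, for every task with risk $r$,*
$$\big|\mathbb E\Psi_\omega-e^{\mathrm i\omega r}\big|\le e^{-\Omega},\qquad |\Psi_\omega|\le e^{u},\qquad \operatorname{Var}\Psi_\omega\le(\omega/\Omega)^2e^{3u}.$$
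*All the $\Psi_\omega$ can be computed from the same $O(u+m/k)$ evaluations of $\ell$.*

The construction starts from one episode and repeatedly replaces a random block of it with unused examples. This chain needs order $k$ new examples to forget its starting point. A Chebyshev polynomial of its transition operator has the same effect in expectation with only order $\sqrt k$ new examples. Frequency $\omega$ requires order $\omega$ such operations, so the largest accessible frequency is of order $m/\sqrt k$.

### 4.2 Generalization Bound & Minimax Rate

**Theorem 4.2 (Generalization Bound for the Tail Task Risk).** *Under Assumption 1, the estimates $\hat\rho$ of Algorithm 1 satisfy, for every $p$,*
$$\mathbb E\max_{\theta\in\Theta}|\hat\rho(\theta)-\rho(\theta)|\le C\left(\sqrt{\frac d{\beta N}}+L\sqrt{\frac{k}{m\Lambda}}+\frac{L\sqrt k}{m}\right).\tag{2}$$
*A minimizer of $\hat\rho$ has expected excess tail task risk at most twice this bound.*

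The second term decreases slowly with $N$, and the third does not decrease at all. ***Can any algorithm do better?***

**Theorem 4.3 (Minimax Lower Bound).** *Under Assumption 1,*
$$\mathcal E\ge c\,\min\left\{1,\ \sqrt{\frac d{\beta N}}+L\sqrt{\frac{k}{n\Lambda}}+\frac{L\sqrt k}{m}\right\}.$$
*The bound already holds for finite $\mathcal Z$ and $\{0,1\}$-valued losses.*

Since $\mathcal E$ is nonincreasing in $N$, this also shows that $\mathcal E\asymp1$ when $N<d/\beta$.

The main difficulty is to obtain $m$, rather than $n$, in the last term. Our hard task hides about $m^2/k$ bits. A typical episode reads a constant fraction of them, but no set of $n$ examples reads more than a slightly larger, still small, fraction. Moment matching then gives two task distributions with identical data laws and different tails.

**Corollary 4.4 (Sharp Rates).** *For all $K\ge 0$, $m\ge1$, $d\ge1$ and $\alpha\in[1/2,1)$,*
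$$\lim_{N\to\infty}\mathcal E\asymp\min\{1,\,L\sqrt k/m\}.$$
*If $m\ge K$ and $N\ge d/\beta$, then*
$$\mathcal E\asymp\min\left\{1,\ \sqrt{\frac d{\beta N}}+L\sqrt{\frac{k}{m\Lambda}}+\frac{L\sqrt k}{m}\right\}.$$

Both statements follow from Theorems 4.2 and 4.3, using $n\le 2m$ for the second.

**Remark 1.** Small query sets must be paid for with tasks. Once $m\ge CL\sqrt k/\varepsilon$, accuracy $\varepsilon$ is reached with
$$N\ge \frac{Cd}{\beta\varepsilon^2}+d\exp\!\Big(\frac{CkL^2}{m\varepsilon^2}\Big).$$
For $m\ge K$ and $\varepsilon\le c$, a bound of this form is also necessary.

**Remark 2.** If two task distributions give the same law to $n$ examples, their laws of $r_\theta$ are within $C\sqrt k/m$ in Wasserstein-1 distance. To see this, take $u=m$ in Theorem 4.1. By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ is within $C/\Omega$ of a cosine polynomial with frequencies $\pi j\le\Omega$ and bounded nonconstant coefficients. The expectations of each such cosine differ by at most $2e^{-\Omega}$. This extends the $1/m$ bound of [14] to arbitrary bounded $k$-sample functionals.

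### 4.3 Practical Enhancements & Implementations

KDE adds smoothing noise to losses that are already noisy. We instead smooth with a band-limited kernel and use Theorem 4.1 to remove the sampling noise within that band.

Let $V$ have density proportional to $\big(\sin(vx)/(vx)\big)^{2s}$, where $s=\lceil L\rceil$ and $v=\Omega/(2s)$. Its characteristic function $\kappa$ is real and vanishes outside $(-\Omega,\Omega)$. Let $\mathcal W=\{\pi j/2: j\text{ odd}\}\cap[1,\Omega]$. For task $i$, let $\hat r_{\theta,i}$ be the mean loss on $\lfloor n/k\rfloor$ disjoint episodes, and let $\Psi_{\omega,\theta,i}$ be the statistic of Theorem 4.1. We replace the hinge in (1) by
$$F_{\theta,i}(\xi)=\frac{\hat r_{\theta,i}-\xi+1}{2}-\sum_{\omega\in\mathcal W}\frac{\kappa(\omega)}{\omega^2}\operatorname{Re}\big(e^{-\mathrm i\omega\xi}\,\Psi_{\omega,\theta,i}\big),$$
and set
$$\hat\rho(\theta)=\min_{0\le\xi\le3/2}\Big\{\xi+\frac1{\beta N}\sum_{i=1}^NF_{\theta,i}(\xi)\Big\}.\tag{3}$$
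For each $\theta$, this uses $O(\log N+m/k)$ adaptation runs per task and treats the learner as a black box.

**Remark 3.** Suppose, as in [1], that the loss is Lipschitz in $\theta$, with constant $A$, and that $\Theta$ is a Euclidean ball of radius $R$. Applying Theorem 4.2 to a net gives the same bound with $d=\lceil\dim(\Theta)\log_2(1+2AR/\varepsilon)\rceil$ and an additional excess risk $\varepsilon$.

## 5 Conclusion

Tail task risk minimization for $K$-shot learners needs order $\sqrt K\,L/\varepsilon$ query examples per task, and this many suffice given enough tasks. For $m\ge K$, the entire trade-off between tasks and examples is determined up to constants. Overlapping splits attain it, while single and disjoint splits do not. The exact dependence on $N$ when $m\ll K$ remains open.

## A Quick Guide to This Work

**Technical comparison.** The table gives the worst-case excess tail task risk with unlimited tasks, for $K\ge1$.

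| Information used from each task | Error floor |
|---|---|
| Query losses from one split, with any quantile estimator | at least $\alpha/2$ |
| Losses on disjoint episodes | at least $c\min\{1,LK/(K+m)\}$ |
| Losses on overlapping episodes (Algorithm 1) | at most $C\min\{1,L\sqrt K/m\}$ |
| All the data, with any algorithm | at least $c\min\{1,L\sqrt K/m\}$ |

**Scope.** The results are statistical and worst-case. Particular learners may need less data, and the lower bounds apply to algorithms that select from $\Theta$. We do not optimize constants, analyze the cost of minimizing (3) over $\theta$, or report experiments.

## B Pseudo Algorithms

**Algorithm 1: Tail Task Risk Minimization with Overlapping Splits**

1. Set $u=\min\{m,\Lambda/16\}$ and $\Omega=\frac1{160}\sqrt{mu/k}$.
2. If $\Lambda\le16L$, or $m/k\ge N/d$, or $\Omega<32L$, let $\hat\rho(\theta)$ be the empirical CVaR of $\hat r_{\theta,1},\dots,\hat r_{\theta,N}$.
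3. Otherwise, compute the statistics $\Psi_{\omega,\theta,i}$ as in Appendix C.2, with independent randomness for different tasks. Define $\hat\rho(\theta)$ by (3).
4. Return a minimizer of $\hat\rho$.

## C Expressions, Theorems & Proofs

### C.1 Concentration Bounds

Write $\mathbb P_N$ for the average over training tasks. We use a standard consequence of Bernstein's inequality. Suppose that, for each $\theta$, the complex variables $W_{\theta,i}$ are independent over $i$, have modulus at most $M$, and have variance at most $\sigma^2$. Then
$$\mathbb E\max_\theta|(\mathbb P_N-\mathbb E)W_\theta|\le C\big(\sigma\sqrt{d/N}+Md/N\big).\tag{4}$$
For $[0,1]$-valued variables with mean at most $\beta$, the right side is at most $C\sqrt{\beta d/N}$, because $d/N\le\beta$.

**Lemma C.1.** *Let $\rho^\circ(\theta)$ be the empirical CVaR of the unobserved risks $r_\theta(\tau_i)$, and let $\tilde\rho(\theta)$ be that of the $\hat r_{\theta,i}$. Then*
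$$\mathbb E\max_\theta|\rho^\circ-\rho|\le C\sqrt{\frac d{\beta N}},\qquad \mathbb E\max_\theta|\tilde\rho-\rho|\le C\sqrt{\frac d{\beta N}}+C\sqrt{\frac{Lk}m}.$$

***Proof.*** Fix $\theta$, put $X=r_\theta(\tau)$, and let $\xi_*\in[0,1]$ minimize (1). Then
$$\rho^\circ-\rho\le\beta^{-1}(\mathbb P_N-\mathbb E)(X-\xi_*)_+.$$
By randomizing ties, choose an indicator $I$ with $\mathbf 1\{X>\xi_*\}\le I\le\mathbf 1\{X\ge\xi_*\}$ and $\mathbb EI=\beta$. Then $\rho=\mathbb E[XI]/\beta$. Since $(X-\xi)_+\ge(X-\xi)I$ for all $\xi\in[0,1]$,
$$\rho^\circ-\rho\ge\beta^{-1}(\mathbb P_N-\mathbb E)(XI)-\beta^{-1}|(\mathbb P_N-\mathbb E)I|.$$
The variables $(X-\xi_*)_+$, $XI$ and $I$ lie in $[0,1]$ and have mean at most $\beta$. The first claim follows from (4).

For the second, put $b=\lfloor n/k\rfloor\ge m/(2k)$, $t=\sqrt{L/b}$ and $W=(|\hat r-r|-t)_+$. Monotonicity and subadditivity of CVaR give $|\tilde\rho-\rho^\circ|\le t+\beta^{-1}\mathbb P_NW$. By Hoeffding's inequality, $\mathbb P(W>0)\le2e^{-2L}\le\beta$ and
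$$\mathbb EW\le\int_t^\infty2e^{-2bx^2}dx\le\beta t.$$
Apply (4) once more. ∎

### C.2 Proof of Theorem 4.1

Note that $1\le\Omega\le m/160$. We treat two cases.

**Case 1: $u\ge m/k$.** Put
$$a=\big\lfloor\sqrt{ku/m}\big\rfloor\in[1,\sqrt k],\qquad J=\lceil9\Omega\rceil\le10\Omega,\qquad T=2aJ.$$
Then $a\Omega\le u/160$, so $T=O(u)$.

*The walk.* Partition the $k$ positions of an episode into $a^2$ blocks, each of size at most $2k/a^2$. Let $S_0$ consist of the first $k$ examples. Obtain $S_{t+1}$ from $S_t$ by choosing a block uniformly and replacing its entries with unused examples. The number of additional examples needed for $T$ steps is at most
$$\frac{4kJ}a\le\frac{80k\Omega}{\sqrt{ku/m}}=\frac m2\le m-1=n-k.$$
Record $Y_t=\ell(S_t)$ for $0\le t\le T$.

The chain is stationary with law $\tau^k$. Its transition operator $P$ on $L^2(\tau^k)$ is the average of $a^2$ commuting orthogonal projections, each integrating out one block. Their product is the projection $\Pi$ onto constants. Hence $P$ fixes constants, and its spectrum on their orthogonal complement lies in $[0,1-a^{-2}]$.

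*Acceleration.* Let $\mathsf T_j$ denote the Chebyshev polynomials, and put
$$Q(x)=\frac{\mathsf T_{2a}(x+a^{-2})}{\mathsf T_{2a}(1+a^{-2})}.$$
Since $\mathsf T_j(1+\delta)\ge1+j^2\delta$ for $\delta\ge0$, the denominator is at least 5. Thus $Q(1)=1$, and $|Q|\le1/5$ on $[0,1-a^{-2}]$. By the Chebyshev recurrence, the absolute values of the coefficients of $Q$ sum to at most $25^a$. Define the power series
$$A(z;x)=1+\sum_{j\ge1}z^j\big(Q(x)^j-Q(x)^{j-1}\big)=\frac{1-z}{1-zQ(x)}.$$

The operator $A(z;P)$ is analytic for $|z|<5$. It is the identity on constants, and it equals $(1-z)(1-zQ(P))^{-1}$ on their complement. Therefore $A(1;P)=\Pi$, and $\|A(z;P)\|\le5$ for $|z|\le2$.

Regard $\ell$ as a multiplication operator, and define
$$G(z)=\big\langle 1,\ \exp\big(\mathrm i\omega\,\ell\,A(z;P)\big)1\big\rangle=\sum_{j\ge0}g_jz^j,$$
where $\langle1,f\rangle=\int f\,d\tau^k$. Since $\langle1,(\ell\,\Pi)^j1\rangle=r^j$, we have $G(1)=e^{\mathrm i\omega r}$. Also $|G|\le e^{5\omega}$ on $|z|=2$. Cauchy's estimate gives
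$$\Big|e^{\mathrm i\omega r}-\sum_{j\le J}g_j\Big|\le e^{5\omega}2^{-J}\le e^{-\Omega}.\tag{5}$$

*The statistic.* On $\mathbb C^{\{0,\dots,T\}}$, let $\mathsf Y=\operatorname{diag}(Y_0,\dots,Y_T)$. Let $\mathsf S$ be the shift, with $(\mathsf Sf)_t=f_{t+1}$ for $t<T$ and $(\mathsf Sf)_T=0$. Define
$$\hat G(z)=e_0^{\top}\exp\big(\mathrm i\omega\,\mathsf Y A(z;\mathsf S)\big)\mathbf 1=\sum_{j\ge0}\hat g_jz^j,\qquad \Psi_\omega=\sum_{j\le J}\hat g_j.$$
This depends only on the recorded losses.

The coefficient of $z^j$ in the exponential is an absolutely convergent linear combination of words in $\mathsf Y$ and $\mathsf S$. Each word has at most $2aj$ letters $\mathsf S$. For a word $W$ with at most $T$ such letters, $e_0^\top W(\mathsf Y,\mathsf S)\mathbf 1$ is a product $Y_{t_1}\cdots Y_{t_l}$ with $t_1\le\dots\le t_l\le T$. By the Markov property, its expectation is $\langle1,W(\ell,P)1\rangle$. Hence $\mathbb E\hat g_j=g_j$ for $j\le J$, and (5) is the required bias bound.

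On the circle $|z|=1/(4\cdot25^a)$, the $\ell^\infty$ operator norm of $A(z;\mathsf S)$ is at most 2. Cauchy's estimate gives
$$|\Psi_\omega|\le2e^{2\Omega}(4\cdot25^a)^J\le e^{50a\Omega}\le e^u.$$
Finally, $\omega\ge1$ and $\Omega^2\le e^u$, so $\operatorname{Var}\Psi_\omega\le e^{2u}\le(\omega/\Omega)^2e^{3u}$.

**Case 2: $u<m/k$.** Let $Y_1,\dots,Y_b$ be the losses on $b=\lfloor n/k\rfloor\ge m/(2k)$ disjoint episodes. Then $\Omega\le b/80$. For the analysis, extend these losses to an infinite i.i.d. sequence. Put $\lambda=b/8$, draw $M\sim\mathrm{Poisson}(\lambda)$ independently, and define
$$\Psi^\circ=\prod_{t=1}^M\Big(1+\frac{\mathrm i\omega Y_t}\lambda\Big),\qquad\Psi_\omega=\Psi^\circ\,\mathbf 1\{M\le b\}.$$
Then $\mathbb E\Psi^\circ=e^{\mathrm i\omega r}$ and $\mathbb E|\Psi^\circ|^2\le e^{\omega^2/\lambda}$. Since $\omega^2/\lambda\le(\omega/\Omega)^2u/8$,
$$\operatorname{Var}\Psi^\circ\le(\omega/\Omega)^2\,\tfrac u8\,e^{u/8},\qquad|\Psi_\omega|^2\le e^{b\omega^2/\lambda^2}\le e^u.$$
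Since $\omega\le\lambda$,
$$\mathbb E|\Psi_\omega-\Psi^\circ|^2\le\mathbb E\big[2^M\mathbf 1\{M>b\}\big]\le e^{-b+\lambda(2e-1)}\le e^{-2\Omega}.$$
This gives the bias bound. It also gives the variance bound, because $e^{-2\Omega}\le(\omega/\Omega)^2$ and $u\ge1$. ∎

### C.3 Proof of Theorem 4.2

First consider step 2 of Algorithm 1. If $\Lambda\le16L$, then $\sqrt{Lk/m}\le4L\sqrt{k/(m\Lambda)}$. If $m/k\ge N/d$, then $\sqrt{Lk/m}\le\sqrt{d/(\beta N)}$, because $L\le1/\beta$. In both cases, Lemma C.1 proves (2). We always have
$$\frac L\Omega\le640\left(L\sqrt{\frac k{m\Lambda}}+\frac{L\sqrt k}m\right).\tag{6}$$
So if $\Omega<32L$, then (2) holds because the error is at most 1.

Now assume $\Lambda>16L$, $m/k<N/d$ and $\Omega\ge32L$. Then $u\ge1$, and Theorem 4.1 applies.

**Step 1: smoothing error.** Put $\eta=4/v=8s/\Omega\le16L/\Omega\le1/2$. We have $s\ge2$ and $\int(\sin y/y)^{2s}dy\ge2\cdot4^{-s}$. Hence
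$$\mathbb E(|V|-\eta)_+\le\frac{4^s}v\int_4^\infty y^{1-2s}dy\le2\eta\,4^{-s}\le\beta\eta.\tag{7}$$

Let $\operatorname{tri}$ be the 4-periodic extension of $|y|$ from $[-2,2]$. It satisfies $|y|-2(|y|-2)_+\le\operatorname{tri}(y)\le|y|$. Its Fourier series is $1-2\sum\omega^{-2}\cos(\omega y)$, summed over the positive odd multiples $\omega$ of $\pi/2$. Define
$$\varphi(x)=\frac{x+\mathbb E\operatorname{tri}(x+V)}2=\frac{x+1}2-\sum_{\omega\in\mathcal W}\frac{\kappa(\omega)}{\omega^2}\cos(\omega x).$$
For $|x|\le3/2$, Jensen's inequality and (7) give
$$x_+-\beta\eta\le\varphi(x)\le(x+\eta)_++\beta\eta.$$
Consequently,
$$\rho^\circ(\theta)-\eta\le\min_{0\le\xi\le3/2}\big\{\xi+\beta^{-1}\mathbb P_N\,\varphi(r_\theta-\xi)\big\}\le\rho^\circ(\theta)+2\eta.$$
For the upper bound, we took $\xi$ equal to $\eta$ plus a minimizer in $[0,1]$ for $\rho^\circ(\theta)$.

**Step 2: estimation error.** Compare $F_{\theta,i}(\xi)$ with $\varphi(r_\theta(\tau_i)-\xi)$ term by term. This gives
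$$|\hat\rho-\rho^\circ|\le2\eta+\frac1\beta\Big(|\mathbb P_N(\hat r_\theta-r_\theta)|+\sum_{\omega\in\mathcal W}\omega^{-2}\big|\mathbb P_N(\Psi_{\omega,\theta}-e^{\mathrm i\omega r_\theta})\big|\Big).$$
Condition on the tasks. The variance of $\hat r_{\theta,i}$ is at most $2k/m\le u/\Omega^2$. Also $\sum_{\mathcal W}\omega^{-2}\le1$ and $\sum_{\mathcal W}\omega^{-1}\le1+\log\Omega$. By (4) and Theorem 4.1,
$$\mathbb E\max_\theta|\hat\rho-\rho^\circ|\le2\eta+\frac{e^{-\Omega}}\beta+\frac{Ce^{2u}}\beta\left(\frac{1+\log\Omega}\Omega\sqrt{\frac dN}+\frac dN\right).$$

The second term is at most $e^{-\Omega/2}\le2/\Omega$. Since $m/k<N/d$, we have $\Omega\le\sqrt{uN/d}$. Hence $\log\Omega\le\Lambda$ and $d/N\le(\sqrt u/\Omega)\sqrt{d/N}$. The third term is therefore at most
$$\frac{C\Lambda}\Omega\,e^{L+2u-\Lambda/2}\le\frac{C\Lambda}\Omega\,e^{-\Lambda/4}\le\frac C\Omega.$$
The total is at most $CL/\Omega$. Lemma C.1 and (6) complete the proof. ∎

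### C.4 Two Lemmas for the Lower Bound

For a task distribution $\mu$, let $P_\mu$ be the law of the $n$ examples of one task. Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma C.2 (Reduction to Two Task Distributions).** *Let $\mathcal Z$ be finite, and let $\ell:\mathcal Z^k\to\{0,1\}$ have task risk $r$. Suppose that the $\mathrm{CVaR}_\alpha$ of $r$ under $\nu$ exceeds that under $\mu$ by at least $\gamma$, and that $H^2(P_\mu,P_\nu)\le d/(8N)$. Then $\mathcal E\ge\gamma/4$.*

***Proof.*** Use examples $(j,z^0,z^1)\in[d]\times\mathcal Z^2$ and parameters $\Theta=\{0,1\}^d$. The loss $\ell_\theta$ reads $j$ from the first example and applies $\ell$ to the components with superscript $\theta_j$.

For $v\in\{0,1\}^d$, define $p_v$ as follows. Draw $j$ uniformly, draw $\tau^{v_j}\sim\mu$ and $\tau^{1-v_j}\sim\nu$ independently, and output the task $\delta_j\otimes\tau^0\otimes\tau^1$.

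If $\theta$ and $v$ differ in a fraction $f$ of their coordinates, then $r_\theta$ has the law of $r$ under $(1-f)\mu+f\nu$. By (1), CVaR is concave in the law. Hence $\rho(\theta)-\rho(v)\ge f\gamma$.

For neighbouring $v$ and $v'$, the laws of the full data have squared Hellinger distance at most $2NH^2(P_\mu,P_\nu)/d\le1/4$. Their total variation distance is thus at most $1/2$. By Assouad's argument [28], under a uniform $v$ each coordinate of $\hat\theta$ is wrong with probability at least $1/4$. ∎

Let $q_\beta$ be the largest multiple of 4 not exceeding $12+\frac15\log(1/\beta)$. Then $q_\beta\ge12$ and $L/5\le q_\beta\le13L$.

**Lemma C.3 (Moment Matching in the Tail).** *Let $q$ be a multiple of 4 with $12\le q\le q_\beta$, and let $D\ge q$ be an integer. There are probability measures $\mu,\nu$ on the integers in $[-55D,55D]$ with equal moments up to order $D$ and the following property. Suppose that a function $g$ on these integers has all increments in $[0,\lambda]$, and that $g(x+1)-g(x)\ge\lambda/2$ for $0\le x<q$. Then the $\mathrm{CVaR}_\alpha$ of $g$ under $\nu$ exceeds that under $\mu$ by at least $cq\lambda$.*

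***Proof.*** Write $q=4j$, and let $X=\{q\}\cup X_1\cup X_2$, where
$$X_1=\{0,-1,\dots,-(q-1)\},\qquad X_2=\{q+54i:\ j<|i|\le D\}.$$
These nodes are distinct, and $|X|\ge D+2$. Define the signed measure
$$\sigma(x)=\frac{\prod_{y\in X\setminus\{q\}}(q-y)}{\prod_{y\in X\setminus\{x\}}(x-y)},\qquad x\in X.$$
It is a multiple of the divided-difference functional on $X$, so it annihilates polynomials of degree at most $D$. Also $\sigma(q)=1$.

For $x=-l\in X_1$,
$$|\sigma(x)|\le\frac{(2q)^{q-1}}{l!\,(q-1-l)!}\prod_{i>j}\Big(1-\frac{(q-x)^2}{(54i)^2}\Big)^{-1}.$$
Here $(q-x)/(54i)\le j/(2i)$, so the product is at most $e^{j/2}$. Summing over $l$ gives $\sum_{X_1}|\sigma|\le e^{4q+q/8}$.

For $x=q+54i\in X_2$, the factors from $X_1$ contribute at most $\big(8j/(27|i|)\big)^{4j}$. The other factors contribute, in absolute value,
$$\frac{D!^2}{(D+i)!\,(D-i)!}\prod_{l=1}^j\frac{i^2-l^2}{l^2}\le\Big(\frac{e|i|}j\Big)^{2j}.$$
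Since $8\sqrt e/27<1/2$, we obtain $|\sigma(x)|\le2^{-q}(j/|i|)^{2j}$. Using $|x|\le108|i|$ and $\sum_{i>j}i\,(j/i)^{2j}\le j$,
$$\sum_{x\in X_2}|x|\,|\sigma(x)|\le54q\,2^{-q}\le q/4.\tag{8}$$
In particular, $\sum_{X_2}|\sigma|\le1/4$ and $\sum_X|\sigma|\le e^{5q}$.

Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\sigma$, which have equal mass. Put $\epsilon_0=e^{-60}\beta$. Since $q\le q_\beta$, the measures $\epsilon_0\sigma_\pm$ have mass at most $1/2$. Complete $\epsilon_0\sigma_+$ and $\epsilon_0\sigma_-$ to probability measures $\nu$ and $\mu$ by adding the same mass at 0. Their moments agree up to order $D$.

Both measures put mass at least $1/2\ge\beta$ at 0, and mass at most $2\epsilon_0\le\beta$ on positive integers. Hence $\xi=g(0)$ minimizes (1) for both. By (8), the difference of the two CVaR values is
$$\frac{\epsilon_0}\beta\sum_{x>0}\sigma(x)\big(g(x)-g(0)\big)\ge e^{-60}\Big(\frac{q\lambda}2-\frac{q\lambda}4\Big).\qquad∎$$

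### C.5 Proof of Theorem 4.3

It suffices to prove the bound for each of the three terms separately, truncated at 1.

**Step 1: the term $\sqrt{d/(\beta N)}$.** Take $\mathcal Z=\{0,1\}$, and let $\ell$ return the last example. Use only the tasks $\delta_0$ and $\delta_1$. Give $\delta_1$ probability $\beta$ under $\nu$ and $\beta(1-\gamma)$ under $\mu$, where $\gamma=\frac14\sqrt{d/(\beta N)}$. The CVaR gap is $\gamma$, and $H^2\le\chi^2\le2\beta\gamma^2=d/(8N)$. Apply Lemma C.2.

**Step 2: the terms $L\sqrt{k/(n\Lambda)}$ and $L\sqrt k/n$.** Take $\mathcal Z=\{-1,1\}$. Let $k'$ be the largest odd integer not exceeding $k$, and let $\ell$ indicate that the first $k'$ examples have positive sum. A task with mean $y$ has risk $f(y)$, where
$$f'(y)=f'(0)(1-y^2)^{(k'-1)/2},\qquad f'(0)=k'\binom{k'-1}{(k'-1)/2}2^{-k'}\ge c\sqrt k.$$
In particular, $f'(y)\ge f'(0)/2$ for $|y|\le1/\sqrt k$. Put
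$$q=q_\beta,\qquad D=\max\big\{q,\min\{n,\lceil2\Lambda\rceil+3\}\big\},\qquad h=\min\Big\{\frac1{q\sqrt k},\ \frac{\min\{1,\sqrt{D/n}\}}{220D}\Big\}.$$
Draw $x$ from one of the measures of Lemma C.3, and use the task with mean $y=hx$. The lemma applies to $g(x)=f(hx)$ with $\lambda=hf'(0)$. The CVaR gap is therefore at least $cqh\sqrt k$.

If $D\ge n$, then $P_\mu=P_\nu$. Otherwise $D\ge2\Lambda+3$ and $y^2\le D/(16n)$. Expand the density $\prod_i(1+yz_i)$ with respect to the uniform measure. Cauchy–Schwarz and Parseval's identity give
$$\|P_\mu-P_\nu\|_1^2\le4\sum_{j>D}\binom nj\Big(\frac D{16n}\Big)^j\le4\sum_{j>D}\Big(\frac e{16}\Big)^j\le5^{-D}.$$
Thus $H^2\le\|P_\mu-P_\nu\|_1\le2^{-D}\le d/(8N)$, and Lemma C.2 applies.

If $q>n$, then $D=q$ and the gap is at least $c$. If $q\le n$, then $D\le n$ and $D\le C\Lambda$. In either case,
$$\mathcal E\ge c\min\Big\{1,\ L\sqrt{\frac k{n\min\{n,\Lambda\}}}\Big\}.\tag{9}$$

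**Step 3: the term $L\sqrt k/m$.** Let $c_0$ be a small universal constant, fixed below. If $m>c_0k$, then $n\le(1+1/c_0)m$, and (9) suffices. Assume now that $m\le c_0k$.

*Parameters.* By the Berry–Esseen theorem, there are universal constants $p_0\in(0,1/2)$ and $k_*$ such that
$$\mathbb P\Big(\mathrm{Bin}(k,1/B)\ge k/B+41\sqrt{k/B}\Big)\ge p_0\qquad\text{whenever }B\ge2\text{ and }k/B\ge k_*.$$
Let $B_0$ be a sufficiently large universal constant. Let $B=2w+1$ be the smallest odd integer that is at least $\max\{B_0,\,240^2m^2/k\}$. Since $k\ge1/c_0$, we have $B/k\le(B_0+2)c_0+240^2c_0^2$. Choose $c_0$ so that this forces $k/B\ge k_*$. With $\Delta=\sqrt{k/B}$,
$$m/\Delta\le B/240.\tag{10}$$

*Good tuples.* Take a finite vertex set divided into $B$ equal blocks. Make it large enough that $k$ uniform vertices are distinct with probability at least $3/4$. Given a $k$-tuple $e$ of vertices, call a block

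- *warm* if it contains at least $k/B+40\Delta$ entries of $e$;
- *open* if it contains at least $k/B+41\Delta$ entries of $e$.

Let $2s+1$ be the largest odd integer not exceeding $p_0B/2$. Call $e$ *good* if its entries are distinct, at most $B/240$ blocks are warm, and at least $2s+1$ blocks are open.

For a uniform tuple, Chebyshev's inequality shows that each block is warm with probability at most $1/1600$. By Markov's inequality, too many blocks are warm with probability at most $1/4$. The indicators of being open are pairwise nonpositively correlated, because the counts are multinomial. By Chebyshev's inequality, too few blocks are open with probability at most $4/(p_0B)\le1/4$. Hence a uniform tuple is good with probability $\pi_0\ge1/4$.

*The tasks.* Let $x\in\{0,1\}^B$ assign one bit to each block. For a good tuple $e$, let $y_x(e)$ be the majority of the bits of its first $2s+1$ open blocks, ordered by first appearance in $e$.

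Independently for each good $e$, give each of its $k$ vertices a *share*. The shares are uniform bits, conditioned to have parity $y_x(e)$. The example associated with a vertex consists of its name and all its shares. The task is the uniform distribution on these examples, so it is determined by $x$ and the shares.

The loss of an episode is 0 unless its vertices form a good tuple $e$. In that case, it is the parity of their shares for $e$. This is a fixed function of the episode.

*The task risk.* Conditioned on $e$ being good, its selected blocks form a uniform $(2s+1)$-subset, by symmetry. If $x$ has Hamming weight $w+t$, the task risk is therefore a function $g(t)$ with increments
$$g(t+1)-g(t)=\pi_0\,\frac{2s+1}B\cdot\frac{\binom{w+t}s\binom{w-t}s}{\binom{2w}{2s}}.$$
Let $\lambda$ be the increment at $t=0$. Since $\binom ws^2/\binom{2w}{2s}\ge\binom{2s}s4^{-s}$ and $s\asymp B$, we have $\lambda\ge c/\sqrt B$. The increment at $t$ is zero if $|t|>w-s$. Otherwise it equals
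$$\lambda\prod_{i=0}^{s-1}\Big(1-\frac{t^2}{(w-i)^2}\Big).$$
All increments thus lie in $[0,\lambda]$. Since $s\le w/2$, they are at least $\lambda/2$ for $|t|\le\sqrt w/2$.

Put $D=\lfloor B/120\rfloor$, and let $q$ be the largest multiple of 4 not exceeding $\min\{q_\beta,\sqrt w/2\}$. For large $B_0$, we have $12\le q\le D$ and $55D\le w$. Draw $t$ from one of the measures of Lemma C.3, draw $x$ uniformly with weight $w+t$, and draw the shares. This defines two task distributions, again denoted $\mu$ and $\nu$. Their CVaR gap is at least
$$cq\lambda\ge c\min\{1,L/\sqrt B\}\ge c\min\{1,L\sqrt k/m\}.$$

*The data laws coincide.* The vertices of the $n$ examples are independent of the task. Condition on them, and let $U$ be the set they form. If a good tuple is not contained in $U$, its observed shares are independent uniform bits. Hence the conditional law of the data depends on $x$ only through the values $y_x(e)$ for good tuples $e$ contained in $U$.

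If there is no such tuple, this law does not depend on $x$. Otherwise fix one such tuple $e_0$. A block that is open for any good tuple in $U$ contains at least $k/B+41\Delta$ vertices of $U$. It is therefore warm for $e_0$, or it contains more than $\Delta$ vertices of $U\setminus e_0$. Since $|U\setminus e_0|\le n-k<m$, inequality (10) bounds the number of these blocks by
$$B/240+m/\Delta\le B/120.$$

The conditional law of the data thus depends on at most $D$ coordinates of $x$, and these coordinates are determined by $U$. Given $t$, the probability of any pattern on them is a polynomial in $t$ of degree at most $D$. Moment matching gives $P_\mu=P_\nu$. Lemma C.2 completes the proof. ∎

### C.6 Proof of Proposition 1

For the first claim, take $\mathcal Z=\{0,1\}^2$ and $\Theta=\{0,1\}$. Let $\ell_\theta$ return coordinate $\theta$ of the first support example. Define $p_v$, for $v\in\{0,1\}$, as follows. In every task, coordinate $v$ is $\mathrm{Bernoulli}(\beta)$. The other coordinate is constant within each task, and equals 1 in a $\beta$ fraction of tasks.

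Then $\rho(v)=\beta$ and $\rho(1-v)=1$. All observed losses are functions of the first support example, whose law is the same under $p_0$ and $p_1$. For some $v$, the algorithm therefore chooses $1-v$ with probability at least $1/2$, and its excess is at least $\alpha/2$.

For the second claim, apply Theorem 4.3 with $K=0$, $m=b$ and $d=1$, increasing $N$ if necessary. Regard the resulting losses as $K$-shot losses that ignore the support set. Their values on $b$ disjoint episodes are functions of only $b$ examples per task, so the lower bound $c\min\{1,L/b\}$ carries over. ∎
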